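# Policy Differences Without a Reference Policy: A Short Proof for Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narang, Wagenmaker, Ratliff and Jamieson bounded the cost of identifying an $\epsilon$-optimal policy in a tabular MDP in terms of the *differences* between policies. How much of their machinery does this theorem require? We give a short, self-contained proof that uses no state pruning, no recursive estimation of visitations, and no online Frank–Wolfe procedure. A doubly robust estimator built on a rough model has negligible bias, and one variance calculation in the true MDP produces both leading terms of the theorem. The proof also sharpens the bound. The first term shrinks by a factor of $H\log(1/\epsilon)$, and the lower-order term falls from $\epsilon^{-5/3}$ to $\epsilon^{-1}$.

## 1 Introduction

A retailer choosing between two restocking rules only needs to know which one earns more. If the rules agree except on rare days, comparing them should be much cheaper than evaluating either. Each decision changes tomorrow's inventory, however, so the comparison takes place in a Markov decision process (MDP). The general task is PAC policy identification: given a finite set of policies $\Pi$, find one within $\epsilon$ of the best, with high probability, using few episodes.

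Narang, Wagenmaker, Ratliff and Jamieson [1, Theorem 1] quantified this saving. They showed that some algorithm succeeds with probability $1-2\delta$ after

$$
H^4\rho_\Pi\,\iota\beta^2\;+\;K_\Pi\log\frac{H|\Pi|\iota}{\delta}\;+\;\frac{C_{\rm poly}}{\bar\epsilon^{5/3}},\qquad \beta^2=C\log\frac{SH|\Pi|}{\delta\bar\epsilon},
\tag{1.1}
$$

episodes. Here $\bar\epsilon$ is the larger of $\epsilon$ and the minimum gap, and $\iota=\log(1/\bar\epsilon)$. The quantity $\rho_\Pi$ measures the cost of covering differences of visitation vectors, and $K_\Pi$ measures squared advantages along the optimal policy. Section 3 gives the definitions.

Their algorithm, PERP, removes states that are hard to reach, chooses a reference policy, and propagates estimated visitation differences one step at a time. The data for each step come from an online Frank–Wolfe method built on earlier exploration algorithms. Much of the analysis tracks how the errors of these parts interact, and shows that the estimated complexities are close to the true ones. This raises a question: *can the theorem be proved without estimating its complexity terms at all?*

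**Contributions.** We answer this question positively.

1. We prove (1.1), in a stronger form, from five short lemmas and textbook tools.
2. We show that *every* model consistent with a simple pilot run yields nearly unbiased policy comparisons with known error bars (Lemmas 1–3). The quantities $\rho_\Pi$ and $K_\Pi$ then need to be examined only in the true model (Lemma 4).
3. We give a selection rule that competes with the best of these comparison experiments using $O(\log(|\Pi|/\delta))$ runs (Lemma 5).

The central observation is that the true model is one of the plausible models. An algorithm that competes with all of them therefore needs no perturbation analysis of the design problem.

## 2 Related Work

We mention the closest results and the sources of the ideas we use.

**Instance-Dependent Policy Identification.** Designing experiments for differences originates in linear bandits [2, 3]. In MDPs, PEDEL [4] designs for individual policies, and [5] gives a lower bound in terms of differences. The theorem proved here, its complexity measures, and the splitting of the variance into two parts are due to [1]. We know of no other proof of that theorem. Kone and Jamieson [6] recently obtained asymptotically optimal exact identification as $\delta\to0$, which is a different regime.

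**Off-Policy Evaluation and Coarse Exploration.** Our estimator is the double reinforcement learning estimator of Kallus and Uehara [7], a descendant of [8]. The product form of its bias is a standard feature of such estimators. Chen, Pacchiano and Paschalidis [9] use a coarse phase of cost $\widetilde O(1/\epsilon)$ to design importance sampling for evaluating many policies. Exploration with bonuses of order $1/N$ comes from Ménard et al. [10], and our Hellinger change of measure follows Foster et al. [11].

**Games for Choosing Experiments.** Online learners were used for pure exploration in [12]. Combining exponential weights with an experiment and a loss correction chosen by a minimax problem is in the spirit of exploration by optimisation [13]. Our lottery (5.3) is a *stable lottery*, and both the notion and its existence proof are due to Cheng et al. [14]. We obtain (5.2) by adapting their argument to metrics.

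## 3 Preliminaries and Problem Setting

Throughout, $C$ is a universal constant that may change between occurrences. We set $0/0=0$ and $a/0=\infty$ for $a>0$.

**Tabular Markov Decision Processes.** There are $S$ states, $A$ actions, a horizon $H$ and a fixed initial state $s_1$. The transitions and the reward distributions on $[0,1]$ are unknown and may depend on the step. We replace each observed reward $R$ by a Bernoulli($R$) draw, which changes none of the quantities in (1.1).

Write $x=(h,s,a)$ for a generic triple, $X=SAH$ for the number of triples, and $x_h=(h,s_h,a_h)$. A *model* assigns to each $x$ a distribution of the outcome $(R_h,s_{h+1})$, which takes $2S$ values. The final state $s_{H+1}$ is immaterial. The true model is $M$, and quantities computed in another model $\widetilde M$ carry a tilde.

Policies are Markov and may be randomized. A policy $\pi$ has value functions $V_h^\pi,Q_h^\pi$, with $V^\pi_{H+1}=0$, and value $V^\pi=V_1^\pi(s_1)$. The expression $Q_h^\pi(s,\pi'_h(s))$ denotes the average over $a\sim\pi'_h(s)$. Let $\phi^\pi(x)$ be the probability that $\pi$ visits $x$.

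Every convex combination $\phi$ of visitation vectors is the visitation vector of a policy. Indeed, play $a$ at $(h,s)$ with probability proportional to $\phi(h,s,a)$, and induct on $h$. Averaging over $x$ a policy that maximizes the chance of visiting $x$ therefore gives, in any model, a policy $\mu^{(0)}$ with

$$
\phi^\nu\le X\phi^{\mu^{(0)}}\quad\text{entrywise, for every policy }\nu. \tag{3.1}
$$

**PAC Policy Identification.** Fix a best policy $\pi^\star\in\Pi$, and abbreviate the superscript $\pi^\star$ to $\star$. Let $g(\pi)=V^\star-V^\pi$, and call $\pi$ *$\epsilon$-optimal* if $g(\pi)\le\epsilon$. Put

$$
\Delta_{\min}=\min_{\pi\in\Pi\setminus\{\pi^\star\}}g(\pi),\qquad \bar\epsilon=\max\{\epsilon,\Delta_{\min}\},\qquad \bar\Delta(\pi)=\max\{\bar\epsilon,g(\pi)\}.
$$

Thus $\bar\Delta(\pi)^2$ is the denominator $\max\{\epsilon^2,\Delta(\pi)^2\}$ of [1]. To exclude trivial cases, assume $|\Pi|\ge2$ and $0<\bar\epsilon\le H$. From now on $\iota=\max\{2,\log(1/\bar\epsilon)\}$.

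The complexity measures of [1] are

$$
\rho_\Pi=\sum_{h=1}^H\inf_\mu\max_{\pi\in\Pi}\frac{1}{\bar\Delta(\pi)^2}\sum_{s,a}\frac{(\phi^\pi-\phi^\star)(h,s,a)^2}{\phi^\mu(h,s,a)},
\qquad
K_\Pi=\max_{\pi\in\Pi}\frac{H\,U(\pi,\pi^\star)}{\bar\Delta(\pi)^2},
$$

where $\mu$ ranges over all policies and

$$
U(\pi,\pi^\star)=\sum_{h=1}^H\mathbb E_{\pi^\star}\Big[\big(Q_h^\pi(s_h,\pi_h(s_h))-Q_h^\pi(s_h,\pi_h^\star(s_h))\big)^2\Big].
$$

Let $\Gamma=H^3\rho_\Pi+K_\Pi$. Taking $\mu=\mu^{(0)}$ bounds each sum over $(s,a)$ by $2X$. Since also $U\le H^3$, we have

$$
\Gamma\le 3XH^4/\bar\epsilon^2. \tag{3.2}
$$

## 4 What Does It Take to Estimate Differences?

### 4.1 Main Result

**Theorem 1.** *Let $\epsilon\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy in $\Pi$ after at most*

$$
C\big(H^3\rho_\Pi+K_\Pi\big)\log\frac{|\Pi|\iota}{\delta}+\frac{C_{\rm poly}}{\bar\epsilon}
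$$

*episodes, where $C_{\rm poly}=\mathrm{poly}(S,A,H,\log1/\delta,\iota,\log|\Pi|)$.*

This implies (1.1). If $\bar\epsilon\le e^{-2}$, compare the bounds term by term. Otherwise, (3.2) shows that our whole bound fits in the last term of (1.1). A universal constant is understood in front of the second term of (1.1), as it is in the proof in [1].

One detail of (1.1) shapes our algorithm: its second term has no leading factor $\iota$. The proof in [1] ends with a sum over elimination epochs, and bounding that sum term by term would introduce such a factor. To obtain the bound as stated, we use a selection rule that does not pay once for each accuracy level.

### 4.2 The Main Insight: Any Plausible Model Gives a Valid Estimator

A *design* is a model $\widetilde M$ together with a policy $\mu$ such that $\tilde\phi^\pi\le3X\tilde\phi^\mu$ for all $\pi\in\Pi$. By (3.1), every model has a design. Given a design and an episode, define

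$$
w^\pi=\frac{\tilde\phi^\pi}{\tilde\phi^\mu},\qquad
\xi_h^\pi=R_h+\widetilde V^\pi_{h+1}(s_{h+1})-\widetilde Q_h^\pi(s_h,a_h),\qquad
Z^\pi=\widetilde V^\pi+\sum_{h=1}^Hw^\pi(x_h)\,\xi_h^\pi .
$$

Note that $0\le w^\pi\le3X$ and $|\xi_h^\pi|\le H$.

In $\widetilde M$, each $\xi^\pi_h$ has mean zero given the episode up to $x_h$. Let $\sigma(\pi,\pi')$ be the standard deviation of $Z^\pi-Z^{\pi'}$ when $\mu$ is played in $\widetilde M$. The learner can compute $\sigma$. It satisfies the triangle inequality and is at most $6XH^2$.

Now consider the true model, and let $b^\pi(x)=\mathbb E[\xi_h^\pi\mid x_h=x]$. We have

$$
\sum_h\xi_h^\pi=\sum_hR_h-\widetilde V^\pi+\sum_h\big(\widetilde V_h^\pi(s_h)-\widetilde Q_h^\pi(s_h,a_h)\big).
$$

The last sum has mean zero under $\pi$, so $V^\pi=\widetilde V^\pi+\langle\phi^\pi,b^\pi\rangle$. On the other hand, $\mathbb E_\mu Z^\pi=\widetilde V^\pi+\langle\phi^\mu,w^\pi b^\pi\rangle$. Since $\tilde\phi^\mu w^\pi=\tilde\phi^\pi$, subtracting gives the exact identity

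$$
\mathbb E_\mu Z^\pi-V^\pi=\langle\phi^\mu-\tilde\phi^\mu,\,w^\pi b^\pi\rangle-\langle\phi^\pi-\tilde\phi^\pi,\,b^\pi\rangle. \tag{4.1}
$$

Each term is a product of two model errors. This is why a model learned from $n$ episodes leaves a bias of order only $1/n$.

## 5 Achieving Theorem 1: The Algorithm

The algorithm doubles a sample size $n$ until it can certify a policy.

> **Algorithm 1.** For $j=1,2,\dots$:
>
> 1. Set $n=2^jXH^4$, $\;\delta_j=\delta/(10j^2)$, $\;L=6S\log(Xn/\delta_j)$, $\;\eta=160XH^2L^3/n$, and $\gamma=25XH^3\eta$.
> 2. Call PILOT to obtain a set of models $\mathcal C$.
> 3. For each design $(\widetilde M,\mu)$ with $\widetilde M\in\mathcal C$, define $d(\pi,\pi)=0$ and
> $$d(\pi,\pi')=10\gamma\Big(1+\big\lceil\sigma(\pi,\pi')\sqrt{2/n}\,/\gamma\big\rceil\Big)\qquad(\pi\ne\pi'). \tag{5.1}$$
> Let $\mathcal D$ be the set of functions $d$ so obtained, and fix one design for each.
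> 4. Call SELECT. If it returns a policy, output that policy and stop.

Rounding up preserves the triangle inequality, and $\sigma$ is bounded. Hence $\mathcal D$ is a finite, nonempty set of metrics on $\Pi$.

To *run* $d\in\mathcal D$ means to play its policy $\mu$ for $n$ fresh episodes and record the average $\widehat V^\pi$ of $Z^\pi$ for every $\pi\in\Pi$. The number $d(\pi,\pi')$ serves as an error bar for $\widehat V^\pi-\widehat V^{\pi'}$.

**The pilot.** Let $D_{\mathsf H}(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance.

> **PILOT.** For $t=1,\dots,n$:
>
> 1. Let $N_t(x)$ count the visits to $x$ in the first $t-1$ episodes of this call, and put $c_t(x)=1/(1+N_t(x))$. Let $\widehat M_t(x)$ be the empirical outcome distribution, chosen arbitrarily if $N_t(x)=0$.
> 2. Let $\mathcal C_t=\{\widetilde M: D_{\mathsf H}^2(\widetilde M(x),\widehat M_t(x))\le Lc_t(x)\text{ for all }x\}$.
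> 3. Let $u_t=\max_\nu\max_{\widetilde M\in\mathcal C_t}\langle\tilde\phi^\nu,c_t\rangle$, and play a maximizing policy $\nu_t$.
>
> Return the set $\mathcal C_t$ with the smallest $u_t$.

**The selection rule.** The best metric depends on the unknown gaps, so we draw metrics from lotteries that compete with all of $\mathcal D$. Lemma 5 shows that the following two lotteries exist.

For every distribution $p$ on $\Pi$, there is a distribution $\lambda$ on $\mathcal D$ such that

$$
\psi(\pi):=\min_{d'\in\mathcal D}\;\mathbb P_{d\sim\lambda,\,\pi'\sim p}\big[d(\pi,\pi')\le2d'(\pi,\pi')\big]\quad\text{satisfies}\quad\langle p,\psi\rangle\ge\tfrac16. \tag{5.2}
$$

For every distribution $v$ on $\Pi^2$, there is a distribution $\lambda$ on $\mathcal D^{99}$ such that, for all $d'\in\mathcal D$,

$$
\mathbb P_{(d_i)\sim\lambda,\,(\pi,\pi')\sim v}\Big[\min_{i\le 99}d_i(\pi,\pi')\le d'(\pi,\pi')\Big]\ge\tfrac{99}{100}. \tag{5.3}
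$$

Say that $\pi$ *$\theta$-beats* $\pi'$ in a run of $d$ if $\widehat V^\pi-\widehat V^{\pi'}+\theta\ge d(\pi,\pi')$. Hedge denotes the exponential weights algorithm, recalled in Appendix A.1.

> **SELECT.** Set $\alpha=1/100$ and $m=\lceil\log(|\Pi|/\delta_j)/(2\alpha^2)\rceil$.
>
> *Search.* Start one copy of Hedge on $\Pi$. For $t=1,\dots,m$:
>
> 1. Let $p_t$ be its distribution, and take $\lambda_t,\psi_t$ from (5.2). Draw $d\sim\lambda_t$ and run it.
> 2. Let $W_t(\pi,\pi')$ indicate that $\pi$ $(\epsilon/2)$-beats $\pi'$. Give Hedge the loss
> $$\ell_t(\pi)=\psi_t(\pi)+\sum_{\pi'}p_t(\pi')\big(W_t(\pi',\pi)-W_t(\pi,\pi')\big)\in[-1,2].$$
>
> *Confirmation.* Let $\bar p=\frac1m\sum_tp_t$. Start a copy of Hedge on $\Pi$ for each $\pi\in\Pi$. For $t=1,\dots,m$:
>
> 3. Let $q_t^\pi$ be the distribution of copy $\pi$. Draw $d_1,\dots,d_{99}$ from the lottery (5.3) for $v_t(\pi,\pi')=\bar p(\pi)q_t^\pi(\pi')$, and run each of them.
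> 4. Let $W'_t(\pi,\pi')$ indicate that $\pi$ $\epsilon$-beats $\pi'$ in the first of these runs that minimizes $d_i(\pi,\pi')$. Give copy $\pi$ the loss $W'_t(\pi,\cdot)$.
>
> Return any $\pi$ with $\min_{\pi'}\frac1m\sum_tW'_t(\pi,\pi')>2\alpha$, if there is one.

The search places constant mass on nearly optimal policies. The confirmation tests each candidate against the opponents it has beaten least often.

## 6 Discussion

The reference policy of [1] appears in our argument only in Lemma 4, where $\pi^\star$ is one component of an ideal exploration policy. The algorithm never chooses a reference, and it never estimates $\rho_\Pi$ or $U$.

**Limitations and Future Work.** We prove the existence statement of [1] with a different algorithm, and make no new claim about PERP itself. Like PERP, our algorithm enumerates $\Pi$. It also searches over models and solves large finite games, so the result concerns sample complexity only. We have not optimized constants. It would be interesting to attain the same bound using only an optimization oracle for $\Pi$.

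## Appendix A Proof of the Upper Bound

### A.1 Technical Results

Write $\mathbb E_t$ for expectation given everything before round $t$. We use the minimax theorem for finite games and the following standard facts.

- **Hellinger distance.** $D_{\mathsf H}$ is a metric and does not increase when passing to marginals. It satisfies $D_{\mathsf H}^2\le\min\{2,\mathrm{KL}\}$.
- **Method of types** [15, Theorem 11.2.1]. If $\hat p$ is the empirical distribution of $k$ independent draws from $p$ on $N$ points, then $\mathbb P[\mathrm{KL}(\hat p\|p)>z]\le(k+1)^Ne^{-kz}$.
- **Azuma–Hoeffding** [16, Lemma A.7]. If $Y_1,\dots,Y_m$ are adapted and lie in an interval of length $r$, then $\mathbb P[\frac1m\sum_t(Y_t-\mathbb E_tY_t)>r\alpha]\le e^{-2m\alpha^2}$. The same holds for the lower tail.
- **Hedge** [16, Theorem 2.2]. For any losses $\ell_1,\dots,\ell_m$ on $\Pi$ with values in an interval of length $r$, the distributions $p_t\propto\exp\big(-r^{-1}\sqrt{8\log|\Pi|/m}\,\sum_{i<t}\ell_i\big)$ satisfy
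$$\frac1m\sum_t\langle p_t,\ell_t\rangle\le\min_\pi\frac1m\sum_t\ell_t(\pi)+r\sqrt{\frac{\log|\Pi|}{2m}}.$$

Given a model $\widetilde M$, write $\omega(x)=D_{\mathsf H}^2(M(x),\widetilde M(x))$.

**Lemma 1 (Change of model).** *Let $\mathbb P,\widetilde{\mathbb P}$ be the laws of an episode of a policy $\nu$ in $M,\widetilde M$. Then $D_{\mathsf H}^2(\mathbb P,\widetilde{\mathbb P})\le H\langle\phi^\nu,\omega\rangle$. Moreover, every function $f$ of the episode with values in $[0,F]$ satisfies*

$$
\widetilde{\mathbb E}f\le2\,\mathbb Ef+2FH\langle\phi^\nu,\omega\rangle,\qquad \mathbb Ef\le2\,\widetilde{\mathbb E}f+2FH\langle\phi^\nu,\omega\rangle .
$$

*Proof.* Let $\mathbb P_h$ use $M$ for the first $h$ outcomes and $\widetilde M$ for the rest. The laws $\mathbb P_h$ and $\mathbb P_{h-1}$ differ only in the factor for outcome $h$. Summing out the later steps gives $D_{\mathsf H}^2(\mathbb P_h,\mathbb P_{h-1})=\mathbb E_\nu\,\omega(x_h)$. The triangle inequality and Cauchy–Schwarz give the first claim.

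For the other two, apply $q\le2p+2(\sqrt p-\sqrt q)^2$ to the two probabilities of each episode, multiply by $f$, and sum. ∎

### A.2 Concentration and the Good Event

Lemmas 2, 3 and 5 concern a fixed stage $j$ of Algorithm 1.

**Lemma 2 (Pilot).** *With probability at least $1-2\delta_j$, we have $M\in\mathcal C$ and*

$$
\langle\phi^\nu,\omega\rangle\le\eta,\quad\langle\tilde\phi^\nu,\omega\rangle\le\eta\qquad\text{for all }\widetilde M\in\mathcal C\text{ and all policies }\nu. \tag{A.1}
$$

*Proof.* Regard the successive outcomes at each $x$ as an i.i.d. sequence drawn in advance. Fix $1\le k<n$. By the method of types, the empirical law of the first $k$ outcomes has squared Hellinger error above $L/(k+1)$ with probability at most $n^{2S}e^{-L/2}$. For $k=0$ this is impossible, since $L\ge2$. As $Xn^{2S+1}e^{-L/2}\le\delta_j$, with probability at least $1-\delta_j$ we have $M\in\mathcal C_t$ for every $t$.

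On this event, the triangle inequality gives $\omega\le4Lc_t$ for every $\widetilde M\in\mathcal C_t$. Apply Lemma 1 to $f=\sum_hc_t(x_h)\in[0,H]$ and the model attaining $u_t$. This gives

$$
u_t\le(2+8H^2L)\langle\phi^{\nu_t},c_t\rangle\le10H^2L\,\langle\phi^{\nu_t},c_t\rangle .
$$

Let $Y_t\in[0,1]$ be the value of $\frac1H\sum_hc_t(x_h)$ in episode $t$. The $k$th visit to a triple contributes $1/k$ to $H\sum_tY_t$. Hence $H\sum_tY_t\le X(1+\log n)\le XL$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E_te^{-Y_t}\le e^{-\mathbb E_tY_t/2}$. Therefore $\exp\sum_t(\frac12\mathbb E_tY_t-Y_t)$ has mean at most one. By Markov's inequality, with probability at least $1-\delta_j$,

$$
\sum_t\langle\phi^{\nu_t},c_t\rangle=H\sum_t\mathbb E_tY_t\le2XL+2H\log(1/\delta_j)\le4XL .
$$

On both events, $\min_tu_t\le40XH^2L^2/n$. At the minimizing $t$, both $M$ and $\widetilde M$ lie in $\mathcal C_t$. So both inner products in (A.1) are at most $4Lu_t\le\eta$. ∎

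### A.3 Estimation of Value Differences

**Lemma 3 (Every design is valid).** *Suppose (A.1) holds. For every $d\in\mathcal D$ and $\pi,\pi'\in\Pi$, a run of $d$ satisfies*

$$
\mathbb P\Big[\big|\widehat V^\pi-\widehat V^{\pi'}-(V^\pi-V^{\pi'})\big|>d(\pi,\pi')\Big]\le\alpha. \tag{A.2}
$$

*Proof.* We may assume $\pi\neq\pi'$. Let $(\widetilde M,\mu)$ be the design of $d$.

*Bias.* The number $b^\pi(x)$ is the difference between the means of a $[0,H]$-valued function under $M(x)$ and $\widetilde M(x)$. Total variation is at most $D_{\mathsf H}$, so $b^\pi(x)^2\le H^2\omega(x)$. For any policy $\nu$, Cauchy–Schwarz gives

$$
\big\langle|\phi^\nu-\tilde\phi^\nu|,|b^\pi|\big\rangle^2
\le\sum_x\Big(\sqrt{\phi^\nu(x)}-\sqrt{\tilde\phi^\nu(x)}\Big)^2\cdot2H^2\langle\phi^\nu+\tilde\phi^\nu,\omega\rangle
\le H^2\eta\cdot4H^2\eta .
$$

The last step uses (A.1), together with Lemma 1 for each of the $H$ marginals $x_h$. By (4.1),

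$$
|\mathbb E_\mu Z^\pi-V^\pi|\le(3X+1)\cdot2H^2\eta\le8XH^2\eta,
$$

and likewise for $\pi'$.

*Variance.* Let $Y=Z^\pi-Z^{\pi'}-(\widetilde V^\pi-\widetilde V^{\pi'})$ and $\sigma=\sigma(\pi,\pi')$. Then $|Y|\le6XH^2$ and $\widetilde{\mathbb E}_\mu Y^2=\sigma^2$. Lemma 1 gives

$$
\mathrm{Var}_\mu(Z^\pi-Z^{\pi'})\le\mathbb E_\mu Y^2\le2\sigma^2+72X^2H^5\eta .
$$

Since $1/n\le\eta$, the root mean square error of $\widehat V^\pi-\widehat V^{\pi'}$ is at most

$$
\sigma\sqrt{2/n}+9XH^3\eta+16XH^2\eta\le\sigma\sqrt{2/n}+\gamma\le d(\pi,\pi')/10 .
$$

Markov's inequality for the squared error gives (A.2). ∎

**Lemma 4 (One design is good).** *The true model has a design $(M,\mu)$ with $\sigma(\pi,\pi^\star)^2\le6\Gamma\bar\Delta(\pi)^2$ for all $\pi\in\Pi$.*

*Proof.* Let $\mu^{(h)}$ attain the $h$th infimum in $\rho_\Pi$. It exists because the objective is lower semicontinuous on the compact set of policies. Choose $\mu$ with

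$$
\phi^\mu=\frac13\phi^{\mu^{(0)}}+\frac13\phi^\star+\frac1{3H}\sum_{h=1}^H\phi^{\mu^{(h)}} .
$$

By (3.1), $(M,\mu)$ is a design. For this design,

$$
Z^\pi-Z^\star-(V^\pi-V^\star)=\sum_h(w^\pi-w^\star)(x_h)\,\xi_h^\pi+\sum_hw^\star(x_h)\,(\xi_h^\pi-\xi_h^\star).
$$

Both sums consist of martingale differences. The second moment of the first is therefore at most

$$
H^2\sum_x\frac{(\phi^\pi-\phi^\star)(x)^2}{\phi^\mu(x)}\le3H^3\rho_\Pi\bar\Delta(\pi)^2 .
$$

Since $\phi^\mu(w^\star)^2\le3\phi^\star$, the second moment of the second sum is at most $3\sum_h\mathbb E_{\pi^\star}(\xi_h^\pi-\xi_h^\star)^2$.

To bound this, work under $\pi^\star$ and put

$$
F_h=V_h^\pi(s_h)-V_h^\star(s_h),\qquad G_h=V_h^\pi(s_h)-Q_h^\pi(s_h,\pi^\star_h(s_h)).
$$

The Bellman equations give

$$
\xi_h^\pi-\xi_h^\star=F_{h+1}-\mathbb E[F_{h+1}\mid s_h,a_h],\qquad \mathbb E[F_{h+1}\mid s_h]=F_h-G_h .
$$

So the variables $\zeta_h=F_{h+1}-F_h+G_h$ are martingale differences. Their sum is $\sum_hG_h-F_1$, and $F_1$ is deterministic. Conditioning on $a_h$ as well as $s_h$ can only reduce the mean square prediction error. Hence

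$$
\sum_h\mathbb E(\xi_h^\pi-\xi_h^\star)^2\le\sum_h\mathbb E\zeta_h^2=\mathrm{Var}\Big(\sum_hG_h\Big)\le H\sum_h\mathbb EG_h^2=HU(\pi,\pi^\star)\le K_\Pi\bar\Delta(\pi)^2 .
$$

Combining the two sums with $(a+b)^2\le2a^2+2b^2$ proves the lemma. ∎

### A.4 Selection

**Lemma 5 (Selection).** *The lotteries (5.2) and (5.3) exist. If (A.2) holds, then:*

*(a) SELECT returns a policy that is not $\epsilon$-optimal with probability at most $\delta_j$.*

*(b) If some $d^\star\in\mathcal D$ satisfies $d^\star(\pi,\pi^\star)\le(g(\pi)+\epsilon)/10$ for all $\pi\in\Pi$, then SELECT returns a policy with probability at least $1-2\delta_j$.*

*Proof.* **The lotteries.** By the minimax theorem, it suffices in each case to answer a known mixed strategy of an opponent.

For (5.3), the opponent draws $d'$. Answer with 99 independent draws from the same law. At any fixed pair, the opponent's draw is strictly the smallest of the 100 with probability at most $1/100$.

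For (5.2), the opponent draws a map $f:\Pi\to\mathcal D$, which represents the choice of $d'$ for each $\pi$. Take independent policies $\pi_1,\pi_2,\pi_3\sim p$ and independent copies $f_1,f_2,f_3$ of $f$, and set $d_i=f_i(\pi_i)$. Answer with $d_3$, which is independent of $(f_1,\pi_1,\pi_2)$. The payoff is $\mathbb P[d_3(\pi_1,\pi_2)\le2d_1(\pi_1,\pi_2)]$.

By symmetry, $d_1(\pi_1,\pi_2)$ is a largest one of the six numbers $d_i(\pi_i,\pi_k)$, $i\ne k$, with probability at least $1/6$. In that case,

$$
d_3(\pi_1,\pi_2)\le d_3(\pi_3,\pi_1)+d_3(\pi_3,\pi_2)\le2d_1(\pi_1,\pi_2).
$$

This proves (5.2).

**Consequences of (A.2).** In a run of $d$:

- (B1) If $V^\pi-V^{\pi'}+\theta<0$, then $\pi$ $\theta$-beats $\pi'$ with probability at most $\alpha$.
- (B2) If $V^\pi-V^{\pi'}+\theta\ge2d(\pi,\pi')$, then it does so with probability at least $1-\alpha$.

By the choice of $m$, the average regret of Hedge is at most $r\alpha$. Each use of Azuma–Hoeffding with deviation $r\alpha$ fails with probability at most $\delta_j/|\Pi|$.

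**Part (a).** If $g(\pi)>\epsilon$, then $\mathbb E_tW'_t(\pi,\pi^\star)\le\alpha$ by (B1). So $\frac1m\sum_tW_t'(\pi,\pi^\star)$ exceeds $2\alpha$ with probability at most $\delta_j/|\Pi|$. Take a union bound over $\pi$.

**Part (b): the search.** Let $\Pi_+=\{\pi:g(\pi)\le\epsilon/2\}$. Whenever $d(\pi^\star,\pi')\le2d^\star(\pi^\star,\pi')$, we have $2d(\pi^\star,\pi')\le g(\pi')+\epsilon/2$. Thus (B2) and the definition of $\psi_t$ give

$$
\mathbb E_t\sum_{\pi'}p_t(\pi')W_t(\pi^\star,\pi')\ge\psi_t(\pi^\star)-\alpha .
$$

By (B1),

$$
\mathbb E_t\sum_{\pi'}p_t(\pi')W_t(\pi',\pi^\star)\le p_t(\Pi_+)+\alpha .
$$

Together these yield $\mathbb E_t\ell_t(\pi^\star)\le p_t(\Pi_+)+2\alpha$.

The $W_t$ terms cancel when $\ell_t$ is averaged under $p_t$, so $\langle p_t,\ell_t\rangle=\langle p_t,\psi_t\rangle\ge1/6$. Apply Hedge and Azuma–Hoeffding with $r=3$. With probability at least $1-\delta_j$,

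$$
\tfrac16-3\alpha\le\frac1m\sum_t\ell_t(\pi^\star)\le\bar p(\Pi_+)+5\alpha .
$$

Hence $\bar p(\Pi_+)\ge\frac16-8\alpha$.

**Part (b): the confirmation.** Condition on such a $\bar p$. For $\pi\in\Pi_+$ and any $\pi'$, the triangle inequality through $\pi^\star$ gives

$$
2d^\star(\pi,\pi')\le\frac{g(\pi)+g(\pi')+2\epsilon}5\le g(\pi')+\frac\epsilon2\le V^\pi-V^{\pi'}+\epsilon .
$$

By (5.3) with $d'=d^\star$, and by (B2), we get $\mathbb E_t\langle v_t,W'_t\rangle\ge\bar p(\Pi_+)-2\alpha$. So with probability at least $1-\delta_j$,

$$
\sum_\pi\bar p(\pi)\cdot\frac1m\sum_t\big\langle q_t^\pi,W_t'(\pi,\cdot)\big\rangle\ge\bar p(\Pi_+)-3\alpha\ge\tfrac16-11\alpha .
$$

Some $\pi$ attains at least this average. The regret bound for its copy of Hedge gives

$$
\min_{\pi'}\frac1m\sum_tW'_t(\pi,\pi')\ge\tfrac16-12\alpha>2\alpha .
$$

Therefore SELECT returns a policy. ∎

### A.5 Correctness and Sample Complexity

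*Proof of Theorem 1.* All runs use fresh episodes, so Lemmas 3 and 5 apply conditionally on a successful pilot. The failure events of Lemmas 2 and 5 have total probability at most $\sum_j5\delta_j<\delta$. Assume that none occurs. By Lemma 5(a), any output is $\epsilon$-optimal.

Write $n_j,L_j,\gamma_j$ for the parameters of stage $j$. We claim that the algorithm does not continue past any stage with

$$
\text{(i)}\ \ n_j\ge480000\,\Gamma\qquad\text{and}\qquad\text{(ii)}\ \ \gamma_j\le\bar\epsilon/400 .
$$

Since $M\in\mathcal C$, the set $\mathcal D$ contains the metric $d^\star$ of the design in Lemma 4. For $\pi\ne\pi^\star$, (5.1) gives

$$
d^\star(\pi,\pi^\star)\le10\sqrt{12\Gamma/n_j}\;\bar\Delta(\pi)+20\gamma_j\le\frac{\bar\Delta(\pi)}{10}\le\frac{g(\pi)+\epsilon}{10}.
$$

The last step uses $g(\pi)\ge\Delta_{\min}$. Also $d^\star(\pi^\star,\pi^\star)=0$. So Lemma 5(b) proves the claim.

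A stage uses $(1+100m)n$ episodes. Since $n$ doubles, stages $1,\dots,J$ together use at most

$$
T(J):=C\,n_J\log(|\Pi|J/\delta)
$$

episodes.

Let $J_1$ be the first stage satisfying (i). All later stages satisfy it too. We have $n_{J_1}\le C\Gamma+2XH^4$, and (3.2) gives $J_1\le C\iota$. Thus

$$
T(J_1)\le C\,(\Gamma+XH^4)\log(|\Pi|\iota/\delta).
$$

For (ii), note that $\gamma_j=4000XHL_j^3\,2^{-j}\le Bj^32^{-j}$, where $B=CXHS^3\log^3(2X/\delta)$. Put $y=400B/\bar\epsilon$. Then (ii) holds whenever $2^j\ge yj^3$. This is true for all $j\ge J_2$, for some $J_2$ with $2^{J_2}\le Cy\log^3y$. Thus $T(J_2)\le C_{\rm poly}/\bar\epsilon$.

The algorithm stops by stage $\max\{J_1,J_2\}$. Since $\bar\epsilon\le H$, the number of episodes is at most

$$
T(J_1)+T(J_2)\le C\big(H^3\rho_\Pi+K_\Pi\big)\log\frac{|\Pi|\iota}{\delta}+\frac{C_{\rm poly}}{\bar\epsilon}. \qquad ∎
$$
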